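# Oracle-efficient estimation of latent Gaussian dynamic factor models for multivariate count time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how accurately factor dynamics can be estimated when a high-dimensional count time series is obtained by discretizing a Gaussian dynamic factor model. For $d$ series of length $T$ with strong factors, Kim, Düker, Fisher and Pipiras obtained the rate $\sqrt{\log(dT)/T}+1/d$. We construct an estimator of the transition matrices that agrees, up to a rotation and an error $o_p(T^{-1/2})$, with the Yule–Walker estimator computed from the unobserved factors. Each loading vector is estimated at the rate $T^{-1/2}$. The marginal distributions are unknown and need not have any moments. The factors may be weak: if their strength is of order $\kappa$, it suffices that $\kappa/(1+\sqrt{d/T})\to\infty$ and $\log d=o(T)$. A lower bound shows that the order $1+\sqrt{d/T}$ cannot be improved.

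*MSC2020.* Primary 62M10, 62H25; secondary 62C20.

## 1 Introduction

This work develops efficient estimation for dynamic factor models of high-dimensional count time series. We observe $X_t=(X_{i,t})_{i=1,\dots,d}$, $t=1,\dots,T$. Each component is a monotone transformation of a component of a Gaussian series $Z_t=\Lambda Y_t+\varepsilon_t$, and the factors $Y_t$ follow a vector autoregression (VAR). We ask how much information about this VAR is lost by observing $X_t$ in place of $Y_t$.

Latent Gaussian count series were developed by Jia et al. (2023) in one dimension and by Düker et al. (2024) for sparse latent VARs. Kim et al. (2023) introduced the factor version. Building on Doz et al. (2011), they showed that principal component estimators of the loadings and transition matrices have error
$$
O_p\Big(\sqrt{\log(dT)/T}\Big)+O_p(1/d) \tag{1.1}
$$
when the eigenvalues of $\Lambda'\Lambda$ are distinct and of order $d$. They also suggested that the logarithm might be removable. Their result assumes concentration bounds, which they verify for bounded marginals parameterized by their means, under a spectral gap condition. That condition is checked for a VAR(1) whose transition matrix is symmetric and commutes with the innovation covariance. More recently, Crawford et al. (2026) proved asymptotic normality of moment estimators for a latent VAR of fixed dimension, without factors.

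A related literature treats regressions on estimated factors in linear models. Let $\kappa$ be the order of the eigenvalues of $\Lambda'\Lambda$. The results that allow estimated factors to be treated as observed assume $\sqrt T/\kappa\to0$ (Bai and Ng, 2006, 2023). Bias corrections are available when $\sqrt T/\kappa$ has a finite limit (Gonçalves and Perron, 2014; Jiang et al., 2025). Choi and Yuan (2024) and Fan et al. (2024) treat individual loadings and factors at much smaller strengths, again in linear models. For discrete responses, Wang (2022) and Cui and Xu (2026) develop likelihood inference with strong factors and $d$ growing faster than $\sqrt T$.

We show that, to first order, nothing is lost as soon as $\kappa\gg1+\sqrt{d/T}$. To our knowledge, this is the first efficiency result for the factor dynamics in this model. Our contributions are the following.

- Both the logarithm and the term $1/d$ in (1.1) are removed. This holds for unknown, possibly unbounded marginals and general stable VAR($p$) factors.
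- The transition matrices are estimated as accurately as if the factors were observed. For strong factors, $d$ may diverge arbitrarily slowly.
- Both results hold for weak factors, down to a threshold whose order is shown to be optimal.

Section 2 describes the model and Section 3 the estimators. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Latent Gaussian dynamic factor model

### 2.1 Model formulation

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $F_1,\dots,F_d$ be unknown distribution functions on $\mathbb N_0$. The model is
$$
X_{i,t}=F_i^{-1}(\Phi(Z_{i,t})),\qquad Z_{i,t}=\lambda_i'Y_t+\varepsilon_{i,t},\qquad Y_t=\sum_{j=1}^p\Psi_jY_{t-j}+\eta_t. \tag{2.1}
$$
Here $\lambda_i'$ is the $i$th row of the $d\times r$ matrix $\Lambda$. The variables $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ and $\varepsilon_{i,t}\sim\mathcal N(0,1-|\lambda_i|^2)$ are mutually independent. The factors are stationary, with $\Sigma_Y(h)=\mathbb E[Y_{t+h}Y_t']$ and $\Sigma_Y(0)=I_r$. This normalization leaves an orthogonal transformation undetermined. The integers $r$ and $p$ are fixed and known.

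We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable.

### 2.2 Relation between indicators and latent series

Given cutoffs $\nu_i$, set
$$
B_{i,t}=\mathbf 1\{X_{i,t}>\nu_i\}=\mathbf 1\{Z_{i,t}>\tau_i\},\qquad \tau_i=\Phi^{-1}(F_i(\nu_i)),\qquad \pi_i=\Phi(-\tau_i).
$$
For $\vartheta=(\tau,\lambda)$, define
$$
\iota(y;\vartheta)=\frac{\lambda'y-\tau}{\sqrt{1-|\lambda|^2}},\qquad m(y;\vartheta)=\Phi(\iota(y;\vartheta)).
$$
Write $\vartheta_i=(\tau_i,\lambda_i)$, $m_i(y)=m(y;\vartheta_i)$ and $m(y)=(m_i(y))_{i\le d}$. Given the factors, the $B_{i,t}$ are independent Bernoulli variables with means $m_i(Y_t)$. We also use
$$
\omega(y;\vartheta)=\frac{\sqrt{1-|\lambda|^2}}{\phi(\iota(y;\vartheta))},\qquad \chi(y;\vartheta)=\int_0^1(\nabla_\lambda m)(y;\tau,u\lambda)\,du,
$$
which satisfy
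$$
\omega(y;\vartheta)\nabla_ym(y;\vartheta)=\lambda,\qquad m(y;\vartheta)=\Phi(-\tau)+\lambda'\chi(y;\vartheta). \tag{2.2}
$$

For $i\ne j$, let $\rho_{ij}(h)=\lambda_i'\Sigma_Y(h)\lambda_j$ and $\gamma_{ij}(h)=\operatorname{Cov}(B_{i,t+h},B_{j,t})$. Let $\phi_u$ be the standard bivariate normal density with correlation $u$. The classical tetrachoric relation is
$$
\gamma_{ij}(h)=\int_0^{\rho_{ij}(h)}\phi_u(\tau_i,\tau_j)\,du. \tag{2.3}
$$
Equivalently,
$$
\rho_{ij}(h)=q_{ij}(h)\gamma_{ij}(h),\qquad q_{ij}(h)=\Big(\int_0^1\phi_{u\rho_{ij}(h)}(\tau_i,\tau_j)\,du\Big)^{-1}. \tag{2.4}
$$
We estimate $q_{ij}(h)$ and $\gamma_{ij}(h)$ from different parts of the sample. The conditional bias of the product is then proportional to $\rho_{ij}(h)$, so it does not accumulate over series that carry little signal.

## 3 Estimation of model parameters

If a step below is undefined, the estimators are set to zero. The proofs show that this has vanishing probability.

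### 3.1 Splitting the sample

From the start of the sample, take ten blocks of length $n+p$, each followed by a gap of length $n$. The remaining observations form the *main block*. Time is counted from one within each block. Assign each series independently and uniformly at random to one of three groups $\mathcal I_1,\mathcal I_2,\mathcal I_3$.

In block 1, choose $\nu_i$ so that the empirical distribution function of series $i$ at $\nu_i$ is closest to $1/2$. In block 2, compute
$$
\check\pi_i=\frac1n\sum_{t=1}^nB_{i,t},\qquad \check\tau_i=-\Phi^{-1}(\check\pi_i),\qquad \check\gamma_{ij}(h)=\frac1n\sum_{t=1}^nB_{i,t+h}B_{j,t}-\check\pi_i\check\pi_j.
$$
Solving (2.3) with these values and substituting into (2.4) gives $\check q_{ij}(h)$.

Blocks 3–4 are the *weight pair*. Blocks 5–6, 7–8 and 9–10 are called pairs $0$, $1$ and $2$. Within a pair, a superscript $\circ$ refers to the second block, and $D_{i,t}=B_{i,t}-B^\circ_{i,t}$.

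### 3.2 Estimation of loadings and factor autocovariances

In the weight pair, let $D_a=(D_{i,t})_{i\in\mathcal I_a,\,t\le n}$. Set the diagonal of $D_a'D_a$ to zero, and let $U_a$ contain orthonormal eigenvectors for the $K$ largest eigenvalues of the resulting matrix. Put $W_a=D_aU_a$, with rows $w_i'$, $i\in\mathcal I_a$. The integer $K$ is fixed. It may exceed $r$, because discretization creates additional, nonlinear factors.

In each pair $l=0,1,2$, and for $i\notin\mathcal I_b$, compute
$$
x_i^{b,l}(h)=\frac1{2n}\sum_{t=1}^nD_{i,t+h}\sum_{j\in\mathcal I_b}\check q_{ij}(h)D_{j,t}w_j. \tag{3.1}
$$
For $a\ne b$, define
$$
P_{ab}(h)=\sum_{i\in\mathcal I_a}w_i\,x_i^{b,0}(h)',\qquad P=P_{12}(0)\,[P_{32}(0)]_r^+\,P_{31}(0). \tag{3.2}
$$
Here $[\cdot]_r$ is the best rank-$r$ approximation and $+$ denotes the Moore–Penrose inverse. Choose a $K\times r$ matrix $\check H_1$ with $\check H_1\check H_1'=[(P+P')/2]_r$, and put $\check H_2=P_{21}(0)(\check H_1^+)'$. Set $\check\Sigma_Y(0)=I_r$ and
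$$
\check\Sigma_Y(h)=\check H_1^+P_{12}(h)(\check H_2^+)',\quad h=1,\dots,p,\qquad \hat\lambda_i^{(l)}=\check H_b^+x_i^{b,l}(0), \tag{3.3}
$$
where $b=2$ if $i\in\mathcal I_1$ and $b=1$ otherwise. We write $\check\lambda_i=\hat\lambda_i^{(0)}$, $\check\Lambda=(\check\lambda_1,\dots,\check\lambda_d)'$ and $\check\vartheta_i=(\check\tau_i,\check\lambda_i)$.

Diagonal deletion is a known device in principal component analysis (e.g. Abbe et al., 2022). The triple product in (3.2) is the instrumental variable identity of classical factor analysis (e.g. Madansky, 1964).

### 3.3 Efficient estimation of transition matrices

Let $R=R_T$ diverge slowly, and take $n=\lfloor T/R\rfloor$ and $\beta=e^{-R}$. Fix a smooth, even probability density $k$ supported in the unit ball of $\mathbb R^r$, and put $k_\beta(u)=\beta^{-r}k(u/\beta)$. With $\hat\pi_i$ the average of $B_{i,t}$ over block 9, estimate $m_i$ by
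$$
\tilde m_i(y)=\begin{cases}m(y;\check\vartheta_i),&|\check\lambda_i|>1/R,\\ \hat\pi_i+\hat\lambda_i^{(2)\prime}\chi(y;\check\vartheta_i),&|\check\lambda_i|\le1/R.\end{cases} \tag{3.4}
$$
Let $\hat J=\sum_i\hat\lambda_i^{(1)}\hat\lambda_i^{(2)\prime}$. Let $\mathcal W(z)$ be the $r\times d$ matrix with $i$th column $\hat J^{-1}\hat\lambda_i^{(1)}\omega(z;\check\vartheta_i)$. Define
$$
s(x)=\int_{|z|\le R}z\,k_\beta\big(\mathcal W(z)(x-\tilde m(z))\big)\,dz,\qquad x\in\mathbb R^d. \tag{3.5}
$$
The factor score $S_t=s(B_t)$ is a smoothed solution in $z$ of the equation $\mathcal W(z)(B_t-\tilde m(z))=0$.

The second moments of the scores are biased. We correct them under the fitted model, in the spirit of indirect inference (Gouriéroux et al., 1993). Let $Y_h^*,Y_0^*$ be jointly Gaussian standard vectors with cross-covariance $\check\Sigma_Y(h)$. Given these, let $B^*_{i,t}$, $t\in\{0,h\}$, be independent Bernoulli variables with means $m(Y_t^*;\check\vartheta_i)$. Put
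$$
S_t^*=s\big(\tilde m(Y_t^*)+\xi_t^*\big),\qquad \xi^*_{i,t}=B^*_{i,t}-m(Y_t^*;\check\vartheta_i).
$$
Write $\mathbb E^*$ for expectation over these variables. If the main block has length $N+p$, we use it to compute
$$
\hat\Sigma_Y(h)=\frac1N\sum_{t=1}^NS_{t+h}S_t'-\mathbb E^*[S_h^*S_0^{*\prime}]+\check\Sigma_Y(h),\qquad h=0,\dots,p. \tag{3.6}
$$
The estimators $\hat\Psi_1,\dots,\hat\Psi_p,\hat\Sigma_\eta$ solve the Yule–Walker equations with the standardized autocovariances $\hat\Sigma_Y(0)^{-1/2}\hat\Sigma_Y(h)\hat\Sigma_Y(0)^{-1/2}$.

The *oracle estimators* $\tilde\Psi_1,\dots,\tilde\Psi_p,\tilde\Sigma_\eta$ are defined in the same way from
$$
\tilde\Sigma_Y(h)=\frac1T\sum_{t=1}^{T-h}Y_{t+h}Y_t'.
$$
They use the true factors over the entire sample.

**Remark 3.1.** The errors of the initial estimators are not negligible on the scale $T^{-1/2}$, and they distort the scores nonlinearly. However, only the linear Hermite component of a distortion is correlated with the Gaussian factors. That component acts as the same change of coordinates at every lag, and standardization reduces it to a rotation. A similar cancellation underlies the efficiency of normal scores correlations (Klaassen and Wellner, 1997).

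## 4 Theoretical properties

### 4.1 Assumptions

Limits are taken as $T\to\infty$. The dimension and all model parameters may depend on $T$, while $r$, $p$ and $c_0\in(0,1/2)$ are fixed.

**Assumption M.** $\mathbb P(X_{i,t}=x)\le1-c_0$ for all $i$ and $x$.

**Assumption F.1.** $\Sigma_\eta\succeq c_0I_r$, and the companion matrix $\boldsymbol\Psi$ of the VAR satisfies $\|\boldsymbol\Psi^j\|\le c_0^{-1}(1-c_0)^j$ for all $j\ge1$.

**Assumption F.2.** $|\lambda_i|^2\le1-c_0$ for all $i$.

**Assumption F.3.** The eigenvalues of $J=\Lambda'\Lambda$ lie in $[\kappa,\kappa/c_0]$ for some $\kappa=\kappa_T>0$.

**Assumption S.** $\delta(T)\to0$, where
$$
\delta(n)=\frac{1+\sqrt{d/n}}{\kappa}+\frac{\log(dn)}{n}.
$$

Assumption M excludes nearly constant series. Assumption F.1 holds, for some $c_0$, for every fixed stable VAR with nonsingular innovation covariance. The bound on cross-correlations in Assumption L.1 of Kim et al. (2023) implies F.2 for all but a bounded number of series, by a packing argument in $\mathbb R^r$. We require it for every series.

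For strong factors, $\kappa\asymp d$, Assumption S holds exactly when the rate (1.1) tends to zero.

### 4.2 Main results

Throughout, $K\ge K_0$ is fixed, where $K_0$ depends only on $(c_0,r,p)$.

**Proposition 4.1.** *Suppose Assumptions M and F.1–F.3. Let $n\le T/21$ and $\delta(n)\to0$. Then there is a random orthogonal matrix $Q$ such that, for $h=1,\dots,p$ and any sequence $i=i_T$,*
$$
\|\check\Sigma_Y(h)-Q'\Sigma_Y(h)Q\|+|\check\lambda_i-Q'\lambda_i|+d^{-1/2}\|\check\Lambda-\Lambda Q\|_F=O_p(n^{-1/2}).
$$
*Moreover, $\max_i|\check\lambda_i-Q'\lambda_i|=O_p(\sqrt{\log(dn)/n})$.*

Under Assumption S, the choice $n=\lfloor T/21\rfloor$ gives the rate $T^{-1/2}$. Our main result identifies the error in the transition matrices to first order.

**Theorem 4.1.** *Suppose Assumptions M, F.1–F.3 and S. Let $R\to\infty$ with $R^2=o(\log(1/\delta(T)))$. Then there is a random orthogonal matrix $\hat Q$ such that*
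$$
\sum_{j=1}^p\|\hat\Psi_j-\hat Q'\tilde\Psi_j\hat Q\|+\|\hat\Sigma_\eta-\hat Q'\tilde\Sigma_\eta\hat Q\|=o_p(T^{-1/2}).
$$
*In particular, $\|\hat\Psi_j-\hat Q'\Psi_j\hat Q\|=O_p(T^{-1/2})$.*

Let $\Psi=(\Psi_1,\dots,\Psi_p)$, and let $\Gamma$ be the covariance matrix of $(Y_t',\dots,Y_{t-p+1}')'$. Call a function of $\Psi$ *invariant* if it is unchanged when all $\Psi_j$ are conjugated by the same invertible matrix. Examples are $\operatorname{tr}\Psi_1$ and the eigenvalues of $\boldsymbol\Psi$.

**Corollary 4.1.** *In Theorem 4.1, suppose that $\Psi$ and $\Sigma_\eta$ do not depend on $T$. With $\hat H=\hat Q'\tilde\Sigma_Y(0)^{-1/2}$,*
$$
\sqrt T\operatorname{vec}\big((\hat H^{-1}\hat\Psi_1\hat H,\dots,\hat H^{-1}\hat\Psi_p\hat H)-\Psi\big)\xrightarrow{d}\mathcal N(0,\Gamma^{-1}\otimes\Sigma_\eta).
$$
*If $\varphi$ is invariant and continuously differentiable near $\Psi$, then*
$$
\sqrt T(\varphi(\hat\Psi)-\varphi(\Psi))\xrightarrow{d}\mathcal N\big(0,\nabla\varphi'(\Gamma^{-1}\otimes\Sigma_\eta)\nabla\varphi\big).
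$$

**Remark 4.1.** The last variance is the efficiency bound for an observed Gaussian VAR. It is also a lower bound in our model. To see this, perturb $(\Psi,\Sigma_\eta)$ while holding the law of the counts given the factors fixed. After standardization, this is again a model (2.1), with different marginals. In this submodel, an estimator based on the counts is a randomized estimator based on the factors.

**Remark 4.2.** The term $1/d$ in (1.1) cannot be removed without changing the estimator. Take $r=p=1$ and $\lambda_i^2=\kappa/d$. Applied to the exact latent correlations, the principal component procedure returns $\Psi_1\kappa/(\kappa+1-\kappa/d)$. For fixed $\Psi_1\neq0$, its error is of order $1/\kappa$.

### 4.3 Optimality of the condition on factor strength

Let $\mathcal P(d,\kappa)$ be the set of models satisfying Assumptions M and F.1–F.3.

**Theorem 4.2.** *Let $d\ge r$, and let $c_0$ be sufficiently small depending on $p$. There is $c=c(r)>0$ such that, for all large $T$,*
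$$
\inf_{\hat\varphi}\ \sup_{\mathcal P(d,\kappa)}\mathbb P\big(|\hat\varphi-\operatorname{tr}\Psi_1|\ge\epsilon_T\big)\ge\frac14
$$
*in each of the following cases:*

*(a) $\kappa\le c\sqrt{d/T}$ and $\epsilon_T=1/4$;*

*(b) $\kappa\le c$ and $\epsilon_T=T^{-1/4}/2$.*

*This holds even for estimators that observe $Z_1,\dots,Z_T$.*

Thus no estimator attains the rate $T^{-1/2}$ uniformly when $\kappa\le(c/2)(1+\sqrt{d/T})$. The order $\sqrt{d/T}$ is the familiar detection threshold for spiked covariance matrices (Onatski et al., 2013). Our proof of (a) adapts the conditional second moment method (e.g. Perry et al., 2018).

## 5 Conclusion

When $\log d=o(T)$, a single order of factor strength separates two regimes. Well below $1+\sqrt{d/T}$, the factor dynamics cannot be estimated at the rate $T^{-1/2}$, even from the latent Gaussian series. Well above it, one binary indicator per observation suffices to match the oracle.

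The results do not cover the exact boundary, factors whose strengths have different orders, or dependent idiosyncratic errors. The tuning parameters $K$ and $R$ require lower bounds on $c_0$ and $\kappa$. The estimator was designed for the asymptotic analysis, and we have not examined its finite-sample performance.

## Appendix A Proofs

### A.1 Preliminaries

The constant $C$ may change from line to line and does not depend on $T$. We write w.h.p. for "with probability tending to one."

**Stochastic orders.** Consider random vectors $\xi_v$ of fixed dimension and numbers $\alpha_v\ge0$. Write $\xi_v=O_m(\alpha_v)$ if, for each $\epsilon>0$ and each fixed $\ell\ge2$, there are a constant $C$ and events $\Omega$ such that, for large $T$,
$$
\mathbb P(\Omega)\ge1-\epsilon,\qquad \|\xi_v\mathbf 1_\Omega\|_\ell\le C\alpha_v\quad\text{for all }v.
$$
Write $\xi_v=O_g(\alpha_v)$ if, for each $\epsilon$, one choice of $C$ and $\Omega$ gives the bound $C\sqrt\ell\,\alpha_v$ for all $2\le\ell\le n$. This implies $\xi_v=O_m(\alpha_v)$. We use four rules.

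- **(R1)** Both orders are preserved by factors that are $O_p(1)$ uniformly in $v$. By Hölder's inequality, $O_m$ bounds can be multiplied.
- **(R2)** By Minkowski's inequality, the bounds can be summed or integrated over $v$. They also pass to $\ell^2$ and $L^2$ norms in $v$.
- **(R3)** If $\xi_v=O_g(\alpha)$ for at most $(dn)^C$ indices, then $\max_v|\xi_v|=O_p(\alpha\sqrt{\log(dn)})$. This follows by taking $\ell=\log(dn)$.
- **(R4)** Given a $\sigma$-field $\mathcal G$, let the $e_j$ be independent, centered and bounded by 2. If the $x_{v,j}$ are $\mathcal G$-measurable and $(\sum_j|x_{v,j}|^2)^{1/2}=O_m(\alpha_v)$, then $\sum_jx_{v,j}e_j=O_m(\alpha_v)$. If these coefficient norms are $O_p(\alpha_v)$ uniformly in $v$, the sum is $O_g(\alpha_v)$.

For (R4), replace $\Omega$ by the $\mathcal G$-measurable event $\{\mathbb P(\Omega\mid\mathcal G)\ge1/2\}$. It has probability at least $1-2\epsilon$, and the replacement at most doubles the moments of the coefficient norms. Then apply Hoeffding's inequality conditionally.

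**Independence of blocks.** By F.1, the spectral density of $\{Y_t\}$ is bounded above and away from zero. So are the eigenvalues of the covariance matrix of any finite stretch of factors.

Given a current state $y$, the state of the VAR $n$ steps later has law $\mathcal N(\boldsymbol\Psi^ny,\Gamma-\boldsymbol\Psi^n\Gamma\boldsymbol\Psi^{n\prime})$. Its expected Kullback–Leibler divergence from $\mathcal N(0,\Gamma)$ is $O(\|\boldsymbol\Psi^n\|^2)$. The errors $\varepsilon_t$ are independent over time. Hence the joint law of the eleven blocks, including their factors, is within total variation distance $o(1)$ of the product of their laws, whatever the value of $d$. We work under this product law.

**Lemma A.1.** *(a) Let $n\bar V^2$ be the sum of $|Y_t|^2$ over one block or one pair of blocks. Then $\bar V\le C$ w.h.p. If $f$ is a smooth function of these factors with $|\nabla f|\le\alpha n^{-1/2}(1+\bar V)$, then $\|f-\mathbb Ef\|_\ell\le C\alpha\sqrt{\ell/n}$ for $2\le\ell\le n$.*

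*(b) Let $E$ be a matrix with $n$ columns, at most $d$ rows, and independent centered entries bounded by 2. For any family of at most $(dn)^C$ fixed vectors $x_v$, w.h.p.*
$$
|E'x_v|\le C\sqrt n\,|x_v|\ \text{ for all }v,\qquad \|E'E-\mathbb E[E'E]\|\le C(\sqrt{dn}+n).
$$

*Proof.* (a) The variable $n\bar V^2$ is at most $C$ times a chi-squared variable with $O(n)$ degrees of freedom. Thus $\bar V\le C$ w.h.p., and $\|\bar V\|_\ell\le C$ for $\ell\le n$. For a Gaussian vector with covariance $\Sigma$, the inequality of Pisier (1986) gives $\|f-\mathbb Ef\|_\ell\le C\sqrt{\ell\|\Sigma\|}\,\|\nabla f\|_\ell$. The claim follows.

(b) For a unit vector $x$, $|E'x|^2$ is a sum of $n$ independent variables with bounded subexponential norms. By Bernstein's inequality, it exceeds $Cn$ with probability at most $e^{-n}$. A union bound gives the first claim, since $\log(dn)=o(n)$.

Similarly, for a unit vector $x\in\mathbb R^n$, $|Ex|^2$ deviates from its mean by more than $C(\sqrt{dn}+n)$ with probability at most $2e^{-3n}$. A $1/4$-net of size at most $9^n$ gives the second claim. ∎

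**Cutoffs and groups.** Fix $z\in\mathbb R$. Conditioning on the factors and using (R4) and Lemma A.1(a), we get
$$
\frac1n\sum_{t=1}^n\mathbf 1\{Z_{i,t}\le z\}-\Phi(z)=O_g(n^{-1/2}).
$$
By (R3) and monotonicity in $z$, the empirical distribution functions in block 1 are consistent uniformly in their argument and in $i$. By Assumption M, each $F_i$ takes a value in $[c_0/2,1-c_0/2]$. Hence $\max_i|\tau_i|\le C$ w.h.p.

Let $\Lambda_a$ consist of the rows of $\Lambda$ in $\mathcal I_a$. Then $\mathbb E\|\Lambda_a'\Lambda_a-J/3\|_F^2\le\sum_i|\lambda_i|^4\le C\kappa$. Since $\kappa\to\infty$, we have w.h.p.
$$
\max_i|\tau_i|\le C,\qquad \Lambda_a'\Lambda_a\succeq(\kappa/4)I_r,\quad a=1,2,3. \tag{A.1}
$$
We condition on block 1 and on the groups from now on. The arguments below hold along every sequence satisfying (A.1). They therefore hold uniformly, and hence unconditionally.

**Estimates from block 2.** The same conditioning argument shows that $\check\pi_i-\pi_i$ and $\check\gamma_{ij}(h)-\gamma_{ij}(h)$ are $O_g(n^{-1/2})$. Here we use that, for $i\ne j$, the products $B_{i,t+h}B_{j,t}$ are independent over $t$ given the factors.

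By (2.3), the map $(\rho_{ij},\tau_i,\tau_j)\mapsto(\gamma_{ij},\pi_i,\pi_j)$ is a diffeomorphism of $(-1,1)\times\mathbb R^2$ onto an open set. The true values lie in a fixed compact set, by F.2 and (A.1). By (R3), all estimates lie w.h.p. in a slightly larger compact set, on which the inverse map is Lipschitz. Therefore
$$
\check\tau_i-\tau_i=O_g(n^{-1/2}),\qquad \check q_{ij}(h)-q_{ij}(h)=O_g(n^{-1/2}),\qquad \max_{i\neq j}|\check q_{ij}(h)|\le C\ \text{ w.h.p.} \tag{A.2}
$$

### A.2 Proof of Proposition 4.1

The estimators (3.3) do not change when all weights are multiplied by the same positive number. We therefore normalize $W_a=D_aU_a/(\kappa\sqrt n)$ and put $H_a=W_a'\Lambda_a$.

In any pair, write $D_{i,t}=\mu_{i,t}+e_{i,t}$ with $\mu_{i,t}=m_i(Y_t)-m_i(Y_t^\circ)$. Given the factors, the $e_{i,t}$ are independent, centered and bounded by 2. Moreover,
$$
|\nabla m_i|\le C|\lambda_i|,\qquad |\mu_{i,t}|\le C|\lambda_i|V_t,\qquad V_t=|Y_t|+|Y_t^\circ|. \tag{A.3}
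$$
Let $\mathcal G_a$ be generated by all factors and by all indicators except those of group $\mathcal I_a$ in the weight pair.

**Lemma A.2.** *If $K\ge K_0$, then w.h.p. $\|W_a\|_F\le1$ and the $r$ singular values of $H_a$ lie in $[1/C,C]$. For any family of at most $(dn)^C$ vectors $x_v$ that are $\mathcal G_a$-measurable, w.h.p.*
$$
|W_a'x_v|\le C|x_v|/\sqrt\kappa\quad\text{for all }v. \tag{A.4}
$$

*Proof.* Write $D_a=M+E$, with entries $\mu_{i,t}$ and $e_{i,t}$. By (A.3), $\|M\|_F^2\le C\kappa n$ w.h.p. Lemma A.1(b), applied given $\mathcal G_a$, yields $|D_a'x_v|\le C\sqrt{\kappa n}\,|x_v|$. This proves (A.4). The same lemma gives $\|E\|^2\le C(d+n)$, so w.h.p.
$$
\|W_a\|_F^2\le CK\,\frac{\kappa n+d}{\kappa^2n}\to0.
$$

Let $G$ be $D_a'D_a$ with its diagonal set to zero. The conditional mean of $E'E$ is diagonal, and deleting a diagonal at most doubles the spectral norm. Also, $\mathbb E\|M'E\|_F^2\le C\kappa n^2$, and the diagonal of $M'M$ has norm $O_p(\kappa\log n)$. Hence
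$$
\|G-M'M\|=O_p\big(\sqrt{dn}+n\sqrt\kappa+\kappa\log n\big)=o_p(\kappa n).
$$
The $(K+1)$th largest eigenvalue of $M'M$ is at most $\|M\|_F^2/K$. By Weyl's inequality and the definition of $U_a$,
$$
\|M(I-U_aU_a')\|^2\le\|M\|_F^2/K+2\|G-M'M\|. \tag{A.5}
$$

Let $\mathbf Y$ have rows $(Y_t-Y_t^\circ)'$, $t\le n$. Since $\mathbb E[m_i(Y_t)Y_t]=\mathbb E[B_{i,t}Y_t]=\phi(\tau_i)\lambda_i$, Lemma A.1(a) gives
$$
n^{-1}\Lambda_a'M\mathbf Y=2\sum_{i\in\mathcal I_a}\phi(\tau_i)\lambda_i\lambda_i'+O_p(\kappa/\sqrt n).
$$
We have $\|\mathbf Y\|\le C\sqrt n$ w.h.p. So, by (A.1), there are $c_1,C_1>0$ not depending on $K$ such that, w.h.p., the $r$th singular value of $\Lambda_a'M$ is at least $c_1\kappa\sqrt n$ and $\|\Lambda_a\|\|M\|_F\le C_1\kappa\sqrt n$.

Take $K_0=\max\{r,(2C_1/c_1)^2\}$. By (A.5), the $r$ singular values of $\Lambda_a'MU_a/(\kappa\sqrt n)$ lie in $[c_1/3,C_1]$ w.h.p. The remaining part of $H_a$ is negligible, because $\|\Lambda_a'E\|_F=O_p(\sqrt{\kappa n})$. ∎

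**Lemma A.3.** *Fix $a\ne b$, a pair $l$ and a lag $0\le h\le p$. For $i\in\mathcal I_a$,*
$$
x_i^{b,l}(h)=H_b\Sigma_Y(h)'\lambda_i+\Delta_i+N_i,\qquad N_i=\frac1{2n}\sum_{t=1}^ne_{i,t+h}f_{i,t},
$$
*where $\Delta_i=O_g(|\lambda_i|n^{-1/2})$ and $\max_i\sum_t|f_{i,t}|^2\le Cn$ w.h.p. Neither $\Delta_i$ nor $f_{i,t}$ involves indicators of group $\mathcal I_a$ from blocks 3–10. In particular, $N_i=O_g(n^{-1/2})$.*

*Proof.* We suppress the argument $h$. Let $f_{i,t}$ be the inner sum in (3.1), so that
$$
f_{i,t}=\sum_{j\in\mathcal I_b}\check q_{ij}\mu_{j,t}w_j+\sum_{j\in\mathcal I_b}\check q_{ij}e_{j,t}w_j.
$$
By (A.2)–(A.4), w.h.p. the first sum has norm at most $CV_t$ for all $i$ and $t$. By Lemma A.1(b), w.h.p. the squared norms of the second sum add up over $t$ to at most $Cn\|W_b\|_F^2$, for all $i$. This proves the bound on $f_{i,t}$. The bound on $N_i$ follows from (R4).

Put $\bar\gamma_{ij}=(2n)^{-1}\sum_t\mu_{i,t+h}\mu_{j,t}$, which has mean $\gamma_{ij}$. By (2.4), the remainder is
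$$
\Delta_i=\sum_{j\in\mathcal I_b}\zeta_{ij}w_j+\frac1{2n}\sum_{t=1}^n\sum_{j\in\mathcal I_b}\mu_{i,t+h}\check q_{ij}w_je_{j,t},
$$
where $\zeta_{ij}=\check q_{ij}(\bar\gamma_{ij}-\gamma_{ij})+(\check q_{ij}-q_{ij})\gamma_{ij}$.

We have $|\gamma_{ij}|\le C|\lambda_i||\lambda_j|$. So Lemma A.1(a), (A.2) and (A.3) give $\zeta_{ij}=O_g(|\lambda_i||\lambda_j|n^{-1/2})$. These variables are $\mathcal G_b$-measurable. By (A.4) and (R2), the first term of $\Delta_i$ is $O_g(|\lambda_i|n^{-1/2})$.

In the second term, the coefficients of the $e_{j,t}$ have norm at most $C|\lambda_i|n^{-1/2}$ for all $i$, w.h.p. Rule (R4) completes the proof. ∎

*Proof of Proposition 4.1.* Apply Lemma A.3 with $l=0$. The matrix with rows $\Delta_i'$ is $\mathcal G_a$-measurable and has Frobenius norm $O_p(\sqrt{\kappa/n})$. By (A.4), $\sum_iw_i\Delta_i'=O_p(n^{-1/2})$. By (R4) and $\|W_a\|_F\le1$, the same holds for $\sum_iw_iN_i'$. Hence
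$$
P_{ab}(h)=H_a\Sigma_Y(h)H_b'+O_p(n^{-1/2}). \tag{A.6}
$$

The pseudoinverse is Lipschitz on rank-$r$ matrices whose nonzero singular values are bounded below. Also, $H_1H_2'(H_3H_2')^+H_3H_1'=H_1H_1'$. Therefore $\check H_1\check H_1'=H_1H_1'+O_p(n^{-1/2})$.

With $Q_0=H_1'(\check H_1^+)'$, it follows that $\check H_1=H_1Q_0+O_p(n^{-1/2})$ and $Q_0'Q_0=I_r+O_p(n^{-1/2})$. Let $Q$ be the orthogonal polar factor of $Q_0$. Using (A.6) again, we get
$$
\check H_b=H_bQ+O_p(n^{-1/2}),\qquad \check H_b^+H_b=Q'+O_p(n^{-1/2}),\qquad b=1,2.
$$
This proves the claim for $\check\Sigma_Y(h)$. For $l=0,1,2$, Lemma A.3 with $h=0$ now gives
$$
\hat\lambda_i^{(l)}-Q'\lambda_i=\Delta_i^{(l)}+N_i^{(l)},\qquad \Delta_i^{(l)}=O_g(|\lambda_i|n^{-1/2}),\qquad N_i^{(l)}=O_g(n^{-1/2}), \tag{A.7}
$$
where $\Delta_i^{(l)}=(\check H_b^+H_b-Q')\lambda_i+\check H_b^+\Delta_i$ and $N_i^{(l)}=\check H_b^+N_i$. The claims for the loadings follow from (R2) and (R3). ∎

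### A.3 Auxiliary results on factor scores

Now $n=\lfloor T/R\rfloor$, and we write $\delta=\delta(T)$. Since $\delta(n)\le2R\delta\to0$, the preceding results apply. The symbols $L$ and $L_y$ denote bounds of the forms $Ce^{CR^2}$ and $Ce^{CR^2}(1+|y|)^C$. By the choice of $R$, both $L\sqrt\delta$ and $L/\sqrt n$ are $o(\beta^2)$.

The matrix $Q$ depends only on blocks 1–6. We replace $\lambda_i$ by $Q'\lambda_i$ and $Y_t$ by $Q'Y_t$. This leaves $|\lambda_i|$ and the assumptions unchanged, and removes $Q$ from (A.7).

Let $\theta_i=(\pi_i,\lambda_i')'$ and $\hat\theta_i=(\hat\pi_i,\hat\lambda_i^{(2)\prime})'$.

**Lemma A.4.** *(a) If the vectors $x_v\in\mathbb R^d$ do not depend on pair 1 and $|x_v|=O_m(\alpha_v)$, then*
$$
\sum_ix_{v,i}(\hat\lambda_i^{(1)}-\lambda_i)=O_m(\alpha_v\sqrt{\kappa/n}),\qquad \sum_ix_{v,i}\hat\lambda_i^{(1)}=O_m(\alpha_v\sqrt\kappa).
$$
*(b) Suppose that the scalars $c_{v,i}$ depend only on blocks 1–6 and that, w.h.p., $|c_{v,i}|\le\alpha_v$ for all $v$ and $i$. Then*
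$$
\sum_ic_{v,i}\hat\lambda_i^{(1)}(\hat\theta_i-\theta_i)'=O_m(\alpha_v\kappa/\sqrt n).
$$

*Proof.* Let $l\in\{1,2\}$. If $x_v$ does not depend on pair $l$ and $|x_v|=O_m(\alpha_v)$, then Lemma A.3 and (R4), applied to each group separately, give
$$
\sum_ix_{v,i}N_i^{(l)}=O_m(\alpha_v/\sqrt n). \tag{A.8}
$$
Also, $(\sum_i|\Delta_i^{(l)}|^2)^{1/2}=O_m(\sqrt{\kappa/n})$. Part (a) follows by the Cauchy–Schwarz inequality.

Split $\hat\pi_i-\pi_i$ into its conditional mean given the factors and the rest. The first part is $O_g(|\lambda_i|n^{-1/2})$ by Lemma A.1(a), and the second satisfies (A.8) by (R4). We can therefore write $\hat\theta_i-\theta_i=\Delta_i^{(2)}+N_i^{(2)}$ with the same bounds, and argue one coordinate at a time.

The vector $(c_{v,i}\Delta_i^{(2)})_i$ does not depend on pair 1 and has norm $O_m(\alpha_v\sqrt{\kappa/n})$. By (a), its contribution is $O_m(\alpha_v\kappa/\sqrt n)$.

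The vector $(c_{v,i}\hat\lambda_i^{(1)})_i$ does not depend on pair 2 and has norm $O_m(\alpha_v\sqrt{\kappa+d/n})$. Since $\sqrt{\kappa+d/n}\le C\kappa$, (A.8) bounds the remaining contribution. ∎

Lemma A.4 gives $\hat J=J+O_p(\kappa/\sqrt n)$. By (A.2) and (A.7), $\check\vartheta_i-\vartheta_i=O_g(n^{-1/2})$. We may thus work on the event
$$
\|\hat J^{-1}\|\le2/\kappa,\qquad \max_i|\check\vartheta_i-\vartheta_i|\le R^{-2}.
$$

All parameter values below lie in the convex set $\{|\tau|\le C,\ |\lambda|^2\le1-c_0/2\}$, and $z$ always satisfies $|z|\le R$. Direct differentiation gives
$$
|\nabla_\vartheta m(y;\vartheta)|\le\frac{C(1+|y|)}{\omega(y;\vartheta)},\qquad |\chi|+\|\nabla_\vartheta\chi\|\le C(1+|y|)^2,\qquad \omega(z;\vartheta)+|\nabla_\vartheta\omega(z;\vartheta)|\le L. \tag{A.9}
$$
If $|y-z|\le1/R$ and $|\vartheta-\bar\vartheta|\le R^{-2}$, then $\iota(z;\vartheta)$ and $\iota(y;\bar\vartheta)$ are $O(R)$ and differ by $O(1/R)$. In that case,
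$$
1/C\le\omega(z;\vartheta)/\omega(y;\bar\vartheta)\le C. \tag{A.10}
$$

The population versions of the estimating function and of the score are
$$
u(z,y)=J^{-1}\sum_i\lambda_i\,\omega(z;\vartheta_i)(m_i(y)-m_i(z)),\qquad \bar s(y)=\int_{|z|\le R}z\,k_\beta(u(z,y))\,dz.
$$

**Lemma A.5.** *We have $|u(z,y)|\ge C^{-1}\min\{|y-z|,1/R\}$ and $\|\bar s(Y_t)-Y_t\|_4\le CR^3\beta^2$.*

*Proof.* For a unit vector $x$, (2.2) gives
$$
\frac{d}{dt}\,x'Ju(z,z+tx)=\sum_i(\lambda_i'x)^2\frac{\omega(z;\vartheta_i)}{\omega(z+tx;\vartheta_i)}.
$$
This is always nonnegative. By (A.10), it is at least $\kappa/C$ for $0\le t\le1/R$. Integrating and using $\|J\|\le C\kappa$ proves the first claim. Consequently, the integrand of $\bar s(y)$ vanishes unless $|z-y|\le C\beta$, and $|\bar s(y)|\le CR$ for all $y$.

For $j=1,2,3$, the $j$th derivatives in $z$ of $\omega(z;\vartheta_i)$ are bounded by $CR^j\omega(z;\vartheta_i)$. Those of $m_i(z)$ are bounded by $CR^{j-1}|\lambda_i|/\omega(z;\vartheta_i)$. If $|y-z|\le1/R$, then also $|m_i(y)-m_i(z)|\le CR^{-1}|\lambda_i|/\omega(z;\vartheta_i)$. In this region, the $j$th derivatives of $u$ in $z$ are therefore bounded by $CR^{j-1}$.

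We have $u(y,y)=0$ and $\partial_zu(y,y)=-I_r$. For $|y|\le R-1$ and $|x|\le C$, Taylor's formula gives
$$
u(y-\beta x,y)=\beta x+\beta^2\mathcal Q_y(x)+O(R^2\beta^3),
$$
where $\mathcal Q_y$ is homogeneous quadratic with coefficients $O(R)$. Substituting $z=y-\beta x$, we obtain
$$
\bar s(y)=\int(y-\beta x)\big(k(x)+\beta\nabla k(x)'\mathcal Q_y(x)\big)\,dx+O(R^3\beta^2)=y+O(R^3\beta^2).
$$
The terms of order $\beta$ vanish because $xk(x)$ and $\nabla k(x)'\mathcal Q_y(x)$ are odd. Finally, the event $|Y_t|>R-1$ contributes at most $CRe^{-R^2/C}=o(\beta^2)$ to the $L^4$ norm. ∎

Put $s_0(y)=s(m(y))$ and $s_1(y)=s(\tilde m(y))$.

**Lemma A.6.** *As families indexed by $y\in\mathbb R^r$,*
$$
|s_0(y)-\bar s(y)|+|s_1(y)-\bar s(y)|=O_m\Big(\frac{L_y}{\sqrt n}\Big),\qquad s_1(y)-s_0(y)=O_m\Big(\frac{R^3}{\beta\sqrt n}+\frac{L_y}{n}\Big).
$$

*Proof.* Let $\alpha(z,y)=CR^2$ if $|y-z|\le1/R$, and $\alpha(z,y)=L_y$ otherwise. We first show that
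$$
\mathcal E(z,y):=\mathcal W(z)(\tilde m(y)-m(y))=O_m(\alpha(z,y)/\sqrt n). \tag{A.11}
$$
Write $\check\omega_i=\omega(z;\check\vartheta_i)$ and consider the two cases in (3.4).

If $|\check\lambda_i|>1/R$, then $|\lambda_i|\ge1/(2R)$. In this case put $\varrho_i=\tilde m_i(y)-m_i(y)$.

If $|\check\lambda_i|\le1/R$, then $\check\omega_i\le C$. In this case (2.2) gives
$$
\tilde m_i(y)-m_i(y)=\varrho_i+\big(1,\chi(y;\check\vartheta_i)'\big)(\hat\theta_i-\theta_i),\qquad \varrho_i=\lambda_i'\big(\chi(y;\check\vartheta_i)-\chi(y;\vartheta_i)\big).
$$

In both cases, (A.9), (A.10) and the mean value theorem yield
$$
|\check\omega_i\varrho_i|\le\alpha(z,y)\,|\lambda_i|\,|\check\vartheta_i-\vartheta_i|.
$$
The vector $(\check\omega_i\varrho_i)_i$ depends only on blocks 1–6 and has norm $O_m(\alpha(z,y)\sqrt{\kappa/n})$, so Lemma A.4(a) applies to it. In the second case, $\check\omega_i(1+|\chi(y;\check\vartheta_i)|)\le\alpha(z,y)$, so Lemma A.4(b) applies to the remaining terms. Both contributions are $O_m(\alpha(z,y)\kappa/\sqrt n)$. Multiplying by $\hat J^{-1}$ proves (A.11).

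Next, let $u_0=\mathcal W(z)(m(y)-\tilde m(z))$ and $u_1=u_0+\mathcal E(z,y)$. These are the arguments of $k_\beta$ in $s_0(y)$ and $s_1(y)$. We have
$$
u_0=\hat J^{-1}\sum_i\hat\lambda_i^{(1)}\check\omega_i(m_i(y)-m_i(z))-\mathcal E(z,z),
$$
and $|m_i(y)-m_i(z)|\le L_y|\lambda_i|$. Replace $\hat\lambda_i^{(1)}$ by $\lambda_i$ using Lemma A.4(a), then $\check\omega_i$ by $\omega(z;\vartheta_i)$ using (A.9), and then $\hat J$ by $J$. Each step costs $O_m(L_y/\sqrt n)$. Together with (A.11), this gives
$$
|u_0-u|+|u_1-u|=O_m(L_y/\sqrt n).
$$
The first claim follows, since $k_\beta$ has Lipschitz constant at most $L$.

If $|u|>2\beta$ and $k_\beta(u_1)\ne k_\beta(u_0)$, then $|u_0-u|+|u_1-u|\ge\beta$. Hence
$$
|k_\beta(u_1)-k_\beta(u_0)|\le C\beta^{-r-1}|\mathcal E(z,y)|\Big(\mathbf 1\{|u|\le2\beta\}+\frac{|u_0-u|+|u_1-u|}{\beta}\Big).
$$
By Lemma A.5, the indicator vanishes outside the ball $|z-y|\le C\beta$. This ball has volume $O(\beta^r)$, and $\alpha(z,y)=CR^2$ on it. Multiplying by $|z|\le R$ and integrating proves the second claim. ∎

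From here on, expectations involving scores are conditional on blocks 1–10. Define
$$
g(y)=\mathbb E[S_t\mid Y_t=y],\qquad \Xi=\mathbb E\operatorname{Var}(S_t\mid Y_t).
$$
Define $g^*$ and $\Xi^*$ in the same way from $(S_t^*,Y_t^*)$. Norms of functions of $y$ refer to the standard Gaussian measure.

**Lemma A.7.** *We have $\Xi-\Xi^*=o_p(T^{-1/2})$ and*
$$
\epsilon_1:=\|S_t-Y_t\|_4+\|S_t^*-Y_t^*\|_4=O_p(R^3\beta^2),\qquad \epsilon_2:=\|g-g^*\|_2=O_p\Big(\frac{R^3}{\beta\sqrt n}\Big).
$$

*Proof.* Define a Hilbert seminorm on $\mathbb R^d$ by $|x|_{\mathcal W}^2=\int_{|z|\le R}|\mathcal W(z)x|^2dz$. Let $\psi$ be an entry of $s$ or of $ss'$. Differentiating (3.5) under the integral shows that $\psi$ and its first two derivatives are bounded by $L$ with respect to this seminorm.

Let $\varsigma_i$ be the seminorm of the $i$th coordinate vector. Then $\varsigma_i\le L|\hat\lambda_i^{(1)}|/\kappa$. By (A.7), (A.9) and (A.11),
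$$
\sum_i\varsigma_i^2=O_m(L\delta),\qquad \sum_i\varsigma_i^2|m(y;\check\vartheta_i)-m_i(y)|=O_m\Big(\frac{L_y\delta}{\sqrt n}\Big),\qquad |\tilde m(y)-m(y)|_{\mathcal W}=O_m\Big(\frac{L_y}{\sqrt n}\Big). \tag{A.12}
$$

Fix a factor value $y$. Let $\xi$ and $\xi^*$ be the centered Bernoulli vectors with success probabilities $m_i(y)$ and $m(y;\check\vartheta_i)$. Independence of the coordinates gives $\mathbb E|\xi|_{\mathcal W}^4\le3(\sum_i\varsigma_i^2)^2$, and likewise for $\xi^*$. Thus, uniformly in $x$ and $y$,
$$
\|s(x+\xi)-s(x)\|_4+\|s(x+\xi^*)-s(x)\|_4=O_p(L\sqrt\delta). \tag{A.13}
$$
With Lemmas A.5 and A.6, this proves the bound on $\epsilon_1$.

For a twice differentiable function $f$ and $v\in[0,1]$, the derivative of $vf(1-v)+(1-v)f(-v)$ is
$$
f(1-v)-f(-v)-vf'(1-v)-(1-v)f'(-v).
$$
Its absolute value is at most $\sup|f''|$. Replacing the coordinates of $\xi$ by those of $\xi^*$ one at a time therefore gives, for all $x$,
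$$
|\mathbb E\psi(x+\xi^*)-\mathbb E\psi(x+\xi)|\le L\sum_i\varsigma_i^2|m(y;\check\vartheta_i)-m_i(y)|.
$$
The bound on the second derivative of $\psi$ also gives
$$
|\psi(\tilde m+\xi)-\psi(m+\xi)-\psi(\tilde m)+\psi(m)|\le L\,|\xi|_{\mathcal W}\,|\tilde m-m|_{\mathcal W}.
$$
Combining these two bounds with (A.12), we obtain
$$
\mathbb E\psi(\tilde m(y)+\xi^*)-\mathbb E\psi(m(y)+\xi)=\psi(\tilde m(y))-\psi(m(y))+O_m\big(L_y\sqrt{\delta/n}\big). \tag{A.14}
$$

For $\psi=s$, this says $g^*-g=s_1-s_0+O_m(L_y\sqrt{\delta/n})$. Lemma A.6 now proves the bound on $\epsilon_2$.

Using (A.14) for both $s$ and $ss'$, we find that the difference of the two conditional variances at $y$ equals
$$
(s_1-s_0)(s_1-g^*)'+(s_0-g)(s_1-s_0)'+O_m\big(L_y\sqrt{\delta/n}\big).
$$
By Lemma A.6 and (A.13), the whole expression is $O_m(L_y\sqrt{\delta/n})$. Integrating over $y$ gives $\Xi^*-\Xi=O_p(L\sqrt{\delta/n})=o_p(T^{-1/2})$. ∎

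### A.4 Proofs of Theorem 4.1 and Corollary 4.1

We use the multivariate Hermite expansion (e.g. Janson, 1997). If $Y$ and $\bar Y$ are jointly Gaussian standard vectors with cross-covariance $\Sigma$, then square-integrable scalar functions $f$ and $\bar f$ satisfy
$$
\mathbb E[f(Y)\bar f(\bar Y)]=\sum_{j\ge0}\langle f_j,\Sigma^{\otimes j}\bar f_j\rangle,\qquad \sum_{j\ge0}|f_j|^2=\|f\|_2^2. \tag{A.15}
$$
Here $f_j$ is the tensor of normalized Hermite coefficients of order $j$. In particular, the absolute correlation of $f(Y)$ and $\bar f(\bar Y)$ is at most $\|\Sigma\|$.

*Proof of Theorem 4.1.* We consider the mean of (3.6), then its fluctuation, and then the standardization.

*The mean.* Write $g(y)=Ay+g_\perp(y)$ with $A=\mathbb E[g(Y_t)Y_t']$, so that $g_\perp$ has no Hermite component of order one. Decompose $g^*$ in the same way. By orthogonal projection,
$$
\|A-I_r\|,\ \|A^*-I_r\|,\ \|g_\perp\|_2,\ \|g_\perp^*\|_2\le\epsilon_1,\qquad \|A-A^*\|,\ \|g_\perp-g_\perp^*\|_2\le\epsilon_2\le\epsilon_1.
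$$
Abbreviate $\Sigma=\Sigma_Y(h)$ and $\check\Sigma=\check\Sigma_Y(h)$. By conditional independence over time and (A.15),
$$
\begin{aligned}
\mathbb E[S_{t+h}S_t']&=A\Sigma A'+\mathbb E[g_\perp(Y_{t+h})g_\perp(Y_t)']+\mathbf 1\{h=0\}\,\Xi,\\
\mathbb E^*[S_h^*S_0^{*\prime}]&=A^*\check\Sigma A^{*\prime}+\mathbb E^*[g_\perp^*(Y_h^*)g_\perp^*(Y_0^*)']+\mathbf 1\{h=0\}\,\Xi^*.
\end{aligned}
$$

We compare the two middle terms. Replacing $g_\perp$ by $g_\perp^*$ in the first costs at most $C\epsilon_1\epsilon_2$. For $h=0$, the two terms then coincide.

For $h\ge1$, we have $I_r\succeq\Sigma\Sigma'+\Sigma_\eta$, because $\eta_{t+h}$ is independent of $Y_t$ and of $Y_{t+h}-\eta_{t+h}$. Thus $\|\Sigma\|$ and, w.h.p., $\|\check\Sigma\|$ are bounded away from one. Consequently, $\sup_j\|\Sigma^{\otimes j}-\check\Sigma^{\otimes j}\|\le C\|\Sigma-\check\Sigma\|$. By (A.15), changing the cross-covariance from $\Sigma$ to $\check\Sigma$ costs $O_p(\epsilon_1^2n^{-1/2})$.

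For the linear terms, put $\mathcal H=I_r+A-A^*$. This matrix does not depend on $h$. Expanding around $A=A^*=I_r$ gives
$$
A\Sigma A'-A^*\check\Sigma A^{*\prime}+\check\Sigma=\mathcal H\Sigma\mathcal H'+O_p\big(\epsilon_1(\epsilon_2+n^{-1/2})\big).
$$
By Lemma A.7, $\epsilon_1(\epsilon_2+n^{-1/2})=O_p(R^7e^{-R}T^{-1/2})$. We conclude that
$$
\mathbb E[S_{t+h}S_t']-\mathbb E^*[S_h^*S_0^{*\prime}]+\check\Sigma_Y(h)=\mathcal H\Sigma_Y(h)\mathcal H'+o_p(T^{-1/2}). \tag{A.16}
$$

*The fluctuation.* Given blocks 1–10, the sequence $\zeta_t=S_{t+h}S_t'-Y_{t+h}Y_t'$ is stationary in the main block. By Hölder's inequality, $\|\zeta_t\|_2\le C\epsilon_1$ w.h.p.

For $|t-t'|>p$, the variables $\zeta_t$ and $\zeta_{t'}$ are independent given the factors. Their conditional means are functions of $(Y_t,\dots,Y_{t+p})$ and $(Y_{t'},\dots,Y_{t'+p})$. By F.1, the canonical correlations of these two vectors are at most $C(1-c_0)^{|t-t'|}$. Hence (A.15) shows that each entry of $N^{-1}\sum_t\zeta_t$ has variance at most $C\epsilon_1^2/N$.

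Let $\bar\Sigma_Y(h)=N^{-1}\sum_{t=1}^NY_{t+h}Y_t'$, computed in the main block. Since $N/T\to1$ and $\epsilon_1=o_p(1)$, (A.16) yields
$$
\begin{aligned}
\hat\Sigma_Y(h)&=\mathcal H\Sigma_Y(h)\mathcal H'+\bar\Sigma_Y(h)-\Sigma_Y(h)+o_p(T^{-1/2})\\
&=\mathcal H\bar\Sigma_Y(h)\mathcal H'+o_p(T^{-1/2}).
\end{aligned}
$$
The second equality uses $\mathcal H=I_r+o_p(1)$ and $\bar\Sigma_Y(h)-\Sigma_Y(h)=O_p(T^{-1/2})$.

*The standardization.* The last relation involves only the eleven blocks, so it also holds under the original law. The main block omits $O(T/R)$ time points, and the autocovariances of $Y_{t+h}Y_t'$ are summable. Hence $\bar\Sigma_Y(h)-\tilde\Sigma_Y(h)=O_p((RT)^{-1/2})$. Returning to the original coordinates, with $G=\mathcal HQ'$, we get
$$
\hat\Sigma_Y(h)=G\tilde\Sigma_Y(h)G'+o_p(T^{-1/2}),\qquad h=0,\dots,p.
$$

The matrix
$$
\hat Q'=(G\tilde\Sigma_Y(0)G')^{-1/2}\,G\,\tilde\Sigma_Y(0)^{1/2}
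$$
is orthogonal. The standardized version of $\hat\Sigma_Y(h)$ thus equals that of $\tilde\Sigma_Y(h)$ conjugated by $\hat Q$, up to $o_p(T^{-1/2})$.

The Yule–Walker map commutes with orthogonal conjugation. It is Lipschitz near the true autocovariances, since $\Gamma\succeq I/C$. This proves the first assertion. The second follows from $\tilde\Sigma_Y(h)-\Sigma_Y(h)=O_p(T^{-1/2})$. ∎

*Proof of Corollary 4.1.* The matrices $\tilde\Sigma_Y(0)^{1/2}\tilde\Psi_j\tilde\Sigma_Y(0)^{-1/2}$ are the ordinary Yule–Walker estimators based on $Y_1,\dots,Y_T$. For a stable Gaussian VAR, these are asymptotically normal with covariance $\Gamma^{-1}\otimes\Sigma_\eta$ (Lütkepohl, 2005, Chapter 3). By Theorem 4.1, they differ from $\hat H^{-1}\hat\Psi_j\hat H$ by $o_p(T^{-1/2})$. The second claim follows from invariance and the delta method. ∎

### A.5 Proof of Theorem 4.2

It suffices to find two models, or mixtures of models, whose values of $\operatorname{tr}\Psi_1$ differ by $2\epsilon_T$ and whose laws for $Z_1,\dots,Z_T$ are within total variation distance $1/2$.

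Take Bernoulli($1/2$) marginals and independent factors of unit variance. The first factor is an AR(1) series with coefficient $\psi\in[0,1/2]$, and the others are white noise. Then $\operatorname{tr}\Psi_1=\psi$, and F.1 holds for small $c_0$.

The factors load on disjoint sets of series. The loading vectors of factors $2,\dots,r$ have squared norm $\kappa$ and are the same under both hypotheses. Only the series that load on the first factor are then informative.

(a) Let each factor load on $d_0=\lfloor d/r\rfloor$ series, with loadings $\pm\sqrt{\kappa/d_0}$. For the first factor, choose the signs independently and uniformly. If $c$ is small, the error variance $\sigma^2=1-\kappa/d_0$ is at least $1/2$. Let $\mathbb Q$ be the law of a $d_0\times T$ array of independent $\mathcal N(0,\sigma^2)$ variables.

Fix $\psi\in\{0,1/2\}$. The path $y\in\mathbb R^T$ of the first factor has a covariance matrix of norm at most 3. The event $\mathcal A=\{|y|^2\le2T\}$ has probability tending to one. Let $\mathbb P_\psi^{\mathcal A}$ be the mixture law of the data conditioned on $\mathcal A$.

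Let $\lambda$ be the random loading vector, and let $(\bar\lambda,\bar y)$ be an independent copy of $(\lambda,y)$, with corresponding event $\bar{\mathcal A}$. The second moment of the likelihood ratio is
$$
\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P_\psi^{\mathcal A}}{d\mathbb Q}\Big)^2=\mathbb P(\mathcal A)^{-2}\,\mathbb E\Big[\mathbf 1_{\mathcal A\cap\bar{\mathcal A}}\exp\Big(\frac{(\lambda'\bar\lambda)(y'\bar y)}{\sigma^2}\Big)\Big].
$$
Averaging over the signs and using $\cosh x\le e^{x^2/2}$ bounds this by
$$
\mathbb P(\mathcal A)^{-2}\,\mathbb E\Big[\mathbf 1_{\mathcal A}\exp\Big(\frac{2\kappa^2(y'\bar y)^2}{d_0}\Big)\Big]\le\mathbb P(\mathcal A)^{-2}\Big(1-\frac{24\kappa^2T}{d_0}\Big)^{-1/2}.
$$
The last step uses that, given $y\in\mathcal A$, the variable $y'\bar y$ is centered Gaussian with variance at most $6T$.

We have $\kappa^2T/d_0\le2rc^2$. So, for small $c$ and large $T$, both unconditioned mixtures are within total variation distance $1/4$ of $\mathbb Q$. This proves (a).

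(b) Let each factor load on a single series, and put $v=T^{-1/4}$. For the first factor, compare $(\lambda^2,\psi)=(\kappa,2v)$ with $(\lambda^2,\psi)=(2\kappa,v)$.

The autocovariances of the informative series agree at lags 0 and 1. At lag $h\ge2$, they differ by at most $\kappa(2v)^h$. If $c\le1/4$, the two $T\times T$ covariance matrices $\Sigma_0,\Sigma_1$ dominate $I_T/2$, and
$$
\|\Sigma_0-\Sigma_1\|_F^2\le CT\kappa^2v^4=C\kappa^2.
$$
The symmetrized Kullback–Leibler divergence is therefore
$$
\tfrac12\operatorname{tr}\big(\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big)\le C\kappa^2.
$$
For small $c$, Pinsker's inequality proves (b). ∎

## References

Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics* 50.

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 74.

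Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics* 235.

Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

Crawford, C. M., Düker, M.-C., Kim, Y., Pipiras, V., Fredrickson, B. L. and Fisher, Z. F. (2026). Analytic standard errors for latent Gaussian discrete-valued multivariate time series. arXiv:2607.02732.

Cui, C. and Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

Doz, C., Giannone, D. and Reichlin, L. (2011). A two-step estimator for large approximate dynamic factor models based on Kalman filtering. *Journal of Econometrics* 164.

Düker, M.-C., Lund, R. and Pipiras, V. (2024). High-dimensional latent Gaussian count time series: Concentration results for autocovariances and applications. *Electronic Journal of Statistics* 18.

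Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Gonçalves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. *Journal of Econometrics* 182.

Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *Journal of Applied Econometrics* 8.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jia, Y., Kechagias, S., Livsey, J., Lund, R. and Pipiras, V. (2023). Latent Gaussian count time series. *Journal of the American Statistical Association* 118.

Jiang, P., Uematsu, Y. and Yamagata, T. (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

Kim, Y., Düker, M.-C., Fisher, Z. F. and Pipiras, V. (2023). Latent Gaussian dynamic factor modeling and forecasting for multivariate count time series. arXiv:2307.10454.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3.

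Lütkepohl, H. (2005). *New Introduction to Multiple Time Series Analysis*. Springer.

Madansky, A. (1964). Instrumental variables in factor analysis. *Psychometrika* 29.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics* 41.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics* 46.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. *Journal of Econometrics* 229.
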